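# Bayesian Meta-mechanisms with Polylogarithmic Loss for Combinatorial Auctions over Random Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta-mechanism turns a classical auction into an auction over a social network, where buyers must be persuaded to invite their competitors. The known welfare guarantees for meta-mechanisms refer only to the seller's neighbours. This paper asks how much can be kept of the welfare and revenue that the classical auction would earn from *all* reachable buyers. We assume that the neighbour sets and valuations of the $n$ potential buyers are mutually independent, that the seller knows the distribution of the network, and that she can sample valuations. We transform every truthful, individually rational auction with non-negative payments into a Bayesian incentive compatible, individually rational and deficit-free network auction. It keeps an $\Omega(1/\log^2 n)$ fraction of both the expected welfare and the expected revenue, for any number of items and any monotone valuations. The transformation calls the classical auction once, after solving an exponential-size linear program that depends only on the network distribution. A loss of $\Omega(\log n/(\log\log n)^3)$ is unavoidable, even for single-minded buyers on a tree. If every buyer reaches a known maximum number of contacts with probability at least $\delta$, a second, polynomial-time meta-mechanism preserves dominant strategies and loses $O(\log^2 n/\delta)$ in the welfare approximation ratio.

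## 1 Introduction

In an auction over a social network, the seller initially reaches only her neighbours. Every other buyer must be invited by someone who has already joined. An invitation creates competition for the inviter, so a truthful classical auction usually ceases to be truthful in this setting. Since the work of Li et al. [18], this conflict has mostly been resolved one auction scenario at a time.

Fang, Zhang, Liu and Khoussainov [9] proposed resolving it uniformly, through *meta-mechanisms* that take a classical mechanism $\tilde{\mathcal M}$ as input. Their welfare theorems compare the result with running a welfare-maximising $\tilde{\mathcal M}$ on the seller's neighbours. A seller could meet that benchmark without using the network. The benchmark that measures the value of propagation is the one they call ALL, which runs $\tilde{\mathcal M}$ on the whole network. They compare with ALL only experimentally.

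This leaves the following question: can one meta-mechanism provably keep a large share of the welfare and revenue of ALL, for arbitrary combinatorial auctions? We answer it, up to the exponent of a logarithm, for Bayesian incentives on networks with independent neighbour sets. These networks include the independent cascade model of viral marketing [16] on any directed graph.

**Contributions.** Let $n$ be the number of potential buyers. Call a mechanism *reward-free* if it never pays a buyer.

1. We introduce **ShadowMSN**. It needs the network distribution and one sample of each buyer's valuation, and it assumes that valuations are independent of each other and of the network. It preserves Bayesian incentive compatibility, individual rationality and reward-freeness. Its expected welfare and revenue are *exactly* $\alpha$ times those of ALL, where $\alpha=\Theta(1/\log^2 n)$ (Theorems 6 and 7). Applied to VCG, it gives a deficit-free $O(\log^2 n)$-approximation for general combinatorial auctions. Its preprocessing takes exponential time.
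2. In the same model, every Bayesian incentive compatible, individually rational and deficit-free mechanism can be forced to lose a factor $\Omega(\log n/(\log\log n)^3)$ in both objectives (Theorem 10).
3. We introduce **QuotaMSN**, which preserves dominant strategies, runs in polynomial time and needs no prior on valuations. If each buyer independently reaches a known maximum number of contacts with probability at least $\delta$, it loses $O(\log^2 n/\delta)$ in the approximation ratio (Theorem 12). Some such condition is needed: reward-free dominant-strategy mechanisms can lose $\Omega(n/\log^2 n)$ even with one item (Theorem 13).

**Related work.** Dominant-strategy network auctions are known for one item [18] and for identical items [10]. They cannot be efficient, individually rational and deficit-free at once [22]. For combinatorial auctions, Li et al. [20] build mechanisms from single-item network auctions. Guo et al. [11] identify two classes of implementable allocation rules and apply them to single-minded buyers. Their class containing the efficient rule can run a deficit. Zhang et al. [23] use randomisation to obtain approximate efficiency with an additive error. Priors on valuations have been used to optimise or approximate single-item revenue [4, 15, 24]. We know of no earlier deficit-free mechanism with a polylogarithmic whole-network guarantee for general combinatorial auctions.

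Classical Bayesian black-box reductions [3, 13, 14] replace a reported type by a surrogate. This does not directly work for neighbour sets, because a surrogate neighbour who never joined cannot be served. We do borrow two ideas from Bayesian mechanism design. One is to prove feasibility of interim outcomes by a separating hyperplane [5, 6]. The other is to serve every buyer with the same reduced probability [1].

Our probabilistic tool compares adaptively observed random variables with fresh copies of them. Comparisons in the opposite direction underlie adaptivity gaps in stochastic probing [12], where Li, Liu and Zhang [19] proved polylogarithmic upper bounds and Rubinstein and Singla [21] proved a $\tilde\Omega(\log^2 n)$ lower bound. Our use of a greedy selection followed by a union bound is inspired by [19], and the symmetrisation step is standard [7]. We prove the inequality that we need in full.

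## 2 Preliminaries

We use the model of [9]. A seller $s$ has $m$ indivisible items, and $B=\{1,\dots,n\}$ is the set of potential buyers, with $n\ge2$. Buyer $i$ has a private *profile* $\theta_i=(v_i,r_i)$. Her valuation $v_i$ is a monotone function on bundles with $v_i(\emptyset)=0$, and $r_i\subseteq B\setminus\{i\}$ is the set of buyers she can invite. She reports $(v_i',r_i')$ with $r_i'\subseteq r_i$. The seller's neighbour set $r_s$ is fixed.

Information propagates breadth first. A queue initially holds $r_s$. The first buyer in the queue leaves it and reports, and her reported neighbours who have not yet been invited are appended in index order. If $i$ is first invited by $j\in B\cup\{s\}$, she *joins through the link* $e=(j,i)$. There are $n^2$ possible links. Let $R$ be the set of buyers who join and $L$ the set of links through which they join. A buyer's own report affects neither whether she joins nor her link.

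A *mechanism* maps the reports of the buyers in $R$, possibly at random, to disjoint bundles $\pi_i$ and payments $p_i$. Buyers outside $R$ receive and pay nothing. Buyer $i$ has utility $u_i=v_i(\pi_i)-p_i$. The social welfare is $\mathsf{SW}=\sum_i v_i(\pi_i)$ and the revenue is $\mathsf{RV}=\sum_i p_i$. We consider the following properties, with utilities averaged over the mechanism's coins.

1. *Incentive compatibility (IC):* truthful reporting maximises a buyer's utility, whatever the others report.
2. *Individual rationality (IR):* a truthful buyer has non-negative utility, whatever the others report.
3. *Non-deficiency (ND):* $\mathsf{RV}\ge0$ always.
4. *Reward-freeness (RF):* $p_i\ge0$ always, for every $i$. This implies ND.

**The Bayesian model.** In a *random network*, the sets $r_i$ are drawn independently from arbitrary distributions $D_i$. Edges leaving the same buyer may be correlated. In the *Bayesian model*, the valuations are also random, with $v_i\sim V_i$, and all $2n$ variables are mutually independent. All expected values and payments are assumed finite.

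A buyer knows the distributions, her own profile and her first inviter. A mechanism is *Bayesian incentive compatible (BIC)* if, for every link $e=(j,i)$ and every profile $\theta_i$, truthful reporting maximises
$$\mathbb E\big[\mathbf 1[e\in L]\,u_i\big]$$
when the other buyers are truthful. This covers deviations that change the valuation and hide neighbours together. IC implies BIC.

**The classical model.** A classical mechanism $\tilde{\mathcal M}$ takes a bidder set $T\subseteq B$ and bids $b=(b_i)_{i\in T}$. We write $\tilde{\mathcal M}_i(T;b)$ for the bundle and payment of bidder $i$. The properties above apply with valuations as the only reports, and must hold for every $T$. Let $\mathsf{OPT}(T)$ be the optimal welfare of the bidders in $T$. We call $\tilde{\mathcal M}$ a *$\rho$-approximation* if its expected welfare is at least $\mathsf{OPT}(T)/\rho$ on every input.

The benchmark **ALL** runs $\tilde{\mathcal M}$ on the true valuations of all buyers reachable from $s$. Its welfare and revenue are $\mathsf{SW}_{\rm ALL}$ and $\mathsf{RV}_{\rm ALL}$.

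## 3 Meta-Mechanism for Random Social Networks

### 3.1 Method

ShadowMSN runs $\tilde{\mathcal M}$ on a random bidder set $T$, called the *shadow*. The shadow may omit buyers who joined. It may also include buyers who did not join, and their bids are then sampled. The aim is that each buyer faces the same distribution of competitors, whomever she invites.

For example, let buyer 1 be the seller's only neighbour, and suppose that she can invite buyer 2 with probability $1/2$. In a second-price auction she prefers to hide buyer 2. If a fair coin instead chooses between $T=\{1\}$ and $T=\{1,2\}$, hiding only replaces a real rival by an identically distributed sample.

In a deep network, an independently drawn shadow may contain almost no buyer who joined. The shadow must therefore follow the real network. At the same time, no served buyer may be able to influence her competition, although all later invitations may depend on her. We express both requirements as linear inequalities. Put
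$$\ell=\lceil\log_2(4n^2)\rceil,\qquad K=(2\ell+1)\ln n+2,\qquad \alpha=\frac1{8K}.$$

- **Record.** The record of a propagation is $h=\{((j,i),r_i'):(j,i)\in L\}$. There are finitely many possible records.
- **Shadow rule.** A shadow rule $\sigma$ assigns to every record $h$ a distribution $\sigma(\cdot\mid h)$ on subsets of $B$.
- **Target.** For a link $e$ and a set $T$, let $w(e,T)=\Pr[e\in L,\ R=T]$ under truthful propagation.
- **Supply.** For $e=(j,i)$ and $a\subseteq B\setminus\{i\}$, let $P(e,a,T)$ be the probability that $e\in L$ and the shadow is $T$, when $i$ reports $a$ and all others report their random neighbour sets truthfully. This is defined even if $D_i(a)=0$.
- **Admissibility.** The rule $\sigma$ is admissible if
$$P(e,a,T)\ \ge\ \alpha\,w(e,T)\qquad\text{for all }e,a,T.\tag{1}$$

The system (1) is linear in $\sigma$. It does not involve the items, the valuations or $\tilde{\mathcal M}$, so one solution serves every auction held on the same random network.

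> **Algorithm 1: ShadowMSN**
>
> **Input:** the reports, a classical mechanism $\tilde{\mathcal M}$ and an admissible rule $\sigma$.
>
> 1. Compute $R$, $L$ and $h$. Draw $T\sim\sigma(\cdot\mid h)$.
> 2. Set $b_i=v_i'$ for $i\in T\cap R$. Draw $b_i\sim V_i$ independently for $i\in T\setminus R$.
> 3. Run $\tilde{\mathcal M}$ on $(T;b)$.
> 4. *Retain* each $i\in T\cap R$ with probability $\alpha w(e,T)/P(e,r_i',T)$, where $e$ is her link and $0/0=0$.
> 5. Give every retained buyer her bundle and payment from Step 3. All other buyers receive and pay nothing.

The probabilities in Step 4 are at most 1 by (1). The allocation is feasible because it is part of an allocation of $\tilde{\mathcal M}$.

### 3.2 Analysis

The main task is to show that an admissible rule exists. We first study an abstract version of propagation. A set function $f$ is called *subadditive* if $f(\emptyset)=0$, $f$ is monotone, and $f(A\cup A')\le f(A)+f(A')$.

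**Definition 1.** Let $U$ be a union of at most $n^2$ disjoint pairs. A *coin exploration* of $U$ has at most $n$ steps. At step $t$, as a function of the earlier coin tosses, it either stops or picks an unused pair. A fresh fair coin then declares one element $x_t$ of the pair *real* and the other element $y_t$ a *ghost*. Write $X_t=\{x_1,\dots,x_t\}$. Let $X$ and $Y$ be the final sets of real elements and ghosts.

The sets $X$ and $Y$ need not have the same distribution, because later pairs depend on earlier tosses. We show that their expected values under any subadditive function are nevertheless comparable.

**Lemma 1.** *Let $f$ be subadditive. Suppose that in every run of a coin exploration, $f(X)\le\lambda$ and $f(\{y\})\le\lambda$ for all $y\in Y$. Then $\mathbb E f(Y)\le K\lambda$.*

*Proof.* **Step 1: a union bound.** Fix $A\subseteq U$. Let $A_t$ consist of the elements of $A$ whose pairs are not used in steps $1,\dots,t$. Call an element $u$ of the pair picked at step $t$ *$A$-blocked* if
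$$f(X_{t-1}\cup\{u\}\cup A_t)>\lambda .$$
This is determined before the $t$-th toss. Let $E_A$ be the event that no real element is $A$-blocked and at least $(|A|+1)\ell$ ghosts are $A$-blocked.

Whenever the current pair contains an $A$-blocked element, the real element is $A$-blocked with conditional probability at least $1/2$. The event $E_A$ requires that there are at least $(|A|+1)\ell$ such steps and that this happens at none of them. Thus $\Pr[E_A]\le2^{-(|A|+1)\ell}$, and
$$\Pr\Big[\bigcup_A E_A\Big]\le\sum_{k\ge0}(2n^2)^k(4n^2)^{-(k+1)}=\frac1{2n^2}\le\frac1n .$$

**Step 2: a large subset of small value.** Fix a run in which no $E_A$ occurs. We claim that every non-empty $W\subseteq Y$ has a subset of size at least $|W|/(2\ell+1)$ and value at most $\lambda$.

Start with $A=\emptyset$ and scan the steps from last to first. At step $t$, add $y_t$ to $A$ if $y_t\in W$ and $f(X_{t-1}\cup\{y_t\}\cup A)\le\lambda$. For the final set $A$, the set $A_t$ is exactly what had been collected just before step $t$ was scanned. We have
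$$f(X_t\cup A_t)\le\lambda\qquad\text{for every }t\ge0.\tag{2}$$
Indeed, (2) holds for the last step, where $A_t=\emptyset$. It passes from $t$ to $t-1$ by the test if $y_t$ is added, and by monotonicity otherwise.

By (2), no real element is $A$-blocked, and $f(A)=f(A_0)\le\lambda$. Every element of $W\setminus A$ failed the test and is therefore $A$-blocked. Since $E_A$ does not occur,
$$|W|-|A|<(|A|+1)\ell .$$
If $A\neq\emptyset$, this gives $|W|<(2\ell+1)|A|$. If $A=\emptyset$, then $|W|<\ell$ and any singleton of $W$ proves the claim.

**Step 3: covering the ghosts.** In such a run, repeatedly remove from $Y$ a subset given by the claim. After $k$ removals, at most $n\exp(-k/(2\ell+1))$ elements remain. Hence $Y$ is a union of at most $(2\ell+1)\ln n+1=K-1$ sets of value at most $\lambda$, and $f(Y)\le(K-1)\lambda$. The other runs have probability at most $1/n$ and satisfy $f(Y)\le n\lambda$. ∎

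**Lemma 2.** *For every coin exploration and every subadditive $f$, we have $\mathbb E f(Y)\le8K\,\mathbb E f(X)$.*

*Proof.* Let $g_0=0$. Let $g_t$ be the maximum of $g_{t-1}$ and the two values $f(X_{t-1}\cup\{u\})$, where $u$ ranges over the pair picked at step $t$. The sequence $g_t$ is non-decreasing, and $g_t$ is known before the $t$-th toss.

For $k\in\mathbb Z$, let *phase $k$* consist of the steps with $2^{k-1}<g_t\le2^k$, and let $Y^k$ be their ghosts. Ghosts of steps with $g_t=0$ have value zero, so $f(Y)\le\sum_k f(Y^k)$.

Condition on any sequence of tosses after which phase $k$ begins. The phase is then itself a coin exploration. Since $f(X_t)\le g_t$ and $f(\{y_t\})\le g_t$, it satisfies the hypotheses of Lemma 1 with $\lambda=2^k$. Therefore
$$\mathbb E f(Y^k)\le K2^k\Pr[\text{phase }k\text{ occurs}].$$

At the first step $t$ of phase $k$, some element $u$ of the current pair has $f(X_{t-1}\cup\{u\})>2^{k-1}$. It becomes real with probability $1/2$. Thus phase $k$ occurs with probability at most $2\Pr[f(X)>2^{k-1}]$. Summing over $k$ gives
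$$\mathbb E f(Y)\le2K\;\mathbb E\sum_{k:\,2^{k-1}<f(X)}2^k\le8K\,\mathbb E f(X).\qquad∎$$

We return to the network. Let $h$ be the record of truthful propagation, with link set $L$. Draw fresh independent sets $\tilde r_i\sim D_i$, and put
$$\tilde h=\{((j,i),\tilde r_i):(j,i)\in L\}.$$
Thus $\tilde h$ keeps the real links but redraws every neighbour set.

**Lemma 3.** *For every subadditive function $F$ on sets of pairs $(e,a)$, we have $\mathbb E F(h)\ge\alpha\,\mathbb E F(\tilde h)$.*

*Proof.* For each buyer $i$, independently draw $r_i^0,r_i^1\sim D_i$ and a fair bit $\beta_i$. Setting $r_i=r_i^{\beta_i}$ and $\tilde r_i=r_i^{1-\beta_i}$ gives the correct joint distribution. Condition on all the sets $r_i^0,r_i^1$.

Associate the pair $\{(e,0),(e,1)\}$ with each link $e$. When a buyer $i$ with link $e$ leaves the queue, pick this pair and declare $(e,\beta_i)$ real. The next link depends only on bits already revealed, and each buyer reports at most once. So this is a coin exploration. The function
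$$f(Z)=F\big(\{((j,i),r_i^{\beta}):((j,i),\beta)\in Z\}\big)$$
is subadditive, with $f(X)=F(h)$ and $f(Y)=F(\tilde h)$. Apply Lemma 2 and average over the conditioning. ∎

**Proposition 4.** *Every random network has an admissible shadow rule.*

*Proof.* First suppose that $D_i(a)>0$ for all $i$ and $a$. Below, $i$ always denotes the invited buyer of the link $e$. As $\sigma$ varies, the vectors $\big(D_i(a)P(e,a,T)\big)_{e,a,T}$ form a compact convex set. Suppose that none of them dominates $\big(\alpha D_i(a)w(e,T)\big)_{e,a,T}$ coordinatewise. A separating hyperplane then gives weights $c_T(e,a)\ge0$ such that every $\sigma$ satisfies
$$\sum_{e,a,T}c_T(e,a)D_i(a)P(e,a,T)\;<\;\alpha\sum_{e,a,T}c_T(e,a)D_i(a)w(e,T).\tag{3}$$

Define the subadditive function
$$F(Z)=\max_{T\subseteq B}\ \sum_{(e,a)\in Z}c_T(e,a),$$
and let $\sigma$ select a maximising $T$ for each record. Since
$$D_i(a)P(e,a,T)=\Pr[(e,a)\in h,\ \text{the shadow is }T],$$
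the left side of (3) equals $\mathbb E F(h)$. Since $\tilde r_i$ is independent of $(L,R)$,
$$D_i(a)w(e,T)=\Pr[(e,a)\in\tilde h,\ R=T].$$
So the right side of (3) equals $\alpha\,\mathbb E\sum_{(e,a)\in\tilde h}c_R(e,a)$, which is at most $\alpha\,\mathbb E F(\tilde h)$. This contradicts Lemma 3.

For general distributions, mix each $D_i$ with the uniform distribution, giving the latter weight $\varepsilon$. Each perturbed network has an admissible rule. Shadow rules form a compact set, and both sides of (1) are jointly continuous in the rule and the distributions. A limit point as $\varepsilon\to0$ is therefore admissible. ∎

The next lemma shows that each buyer sees an exact copy of ALL, scaled by $\alpha$.

**Lemma 5.** *In the Bayesian model, let buyer $i$ report $(v_i',a)$ to ShadowMSN while the others are truthful. For every link $e=(j,i)$ and every integrable function $\varphi$ of a bundle and a payment with $\varphi(\emptyset,0)=0$,*
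$$\mathbb E\big[\mathbf 1[e\in L]\,\varphi(\pi_i,p_i)\big]=\alpha\sum_{T\ni i}w(e,T)\;\mathbb E\,\varphi\big(\tilde{\mathcal M}_i(T;v_i',v_{T\setminus\{i\}})\big).\tag{4}$$
*In particular, this quantity does not depend on $a$.*

*Proof.* Consider the event that $e\in L$, the shadow is $T$, and $i$ is retained. By Step 4 its probability is $\alpha w(e,T)$. This also holds when $P(e,a,T)=0$, since (1) then forces $w(e,T)=0$.

The event depends only on neighbour sets and on the coins of Steps 1 and 4. Condition on all of these. Each bid $b_k$ with $k\in T\setminus\{i\}$ is either a true valuation or a fresh sample. Valuations are independent of the conditioning, so these bids are independent with distributions $V_k$. A buyer who is not retained contributes $\varphi(\emptyset,0)=0$. Summing over $T$ proves (4). ∎

**Theorem 6.** *In the Bayesian model, let $\mathcal M$ be obtained from $\tilde{\mathcal M}$ by ShadowMSN. Then $\mathcal M$ is BIC, IR and RF whenever $\tilde{\mathcal M}$ is BIC, IR and RF, respectively. In the last case $\mathcal M$ is ND.*

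*Proof.* For **IR**, the shadow, the samples and the retention decisions do not depend on the outcome of $\tilde{\mathcal M}$. Given them, a truthful buyer receives either her outcome in $\tilde{\mathcal M}$ or utility zero.

For **BIC**, apply (4) with $\varphi(\pi,p)=v_i(\pi)-p$. The reported neighbour set has no effect on the right side. Each term of the sum is maximised by $v_i'=v_i$, because $\tilde{\mathcal M}$ is BIC on every $T$.

For **RF**, every payment is zero or a payment of $\tilde{\mathcal M}$. ∎

**Theorem 7.** *In the Bayesian model, for every $\tilde{\mathcal M}$, truthful reporting to ShadowMSN gives*
$$\mathbb E[\mathsf{SW}]=\alpha\,\mathbb E[\mathsf{SW}_{\rm ALL}],\qquad\mathbb E[\mathsf{RV}]=\alpha\,\mathbb E[\mathsf{RV}_{\rm ALL}],$$
*where $\alpha=\Theta(1/\log^2 n)$.*

*Proof.* Apply (4) to the truthful report, first with $\varphi(\pi,p)=v_i(\pi)$ and then with $\varphi(\pi,p)=p$. Average over $\theta_i$ and sum over the links into $i$. For $T\ni i$, the weights $w(e,T)$ of these links add up to $\Pr[R=T]$. Since $R$ is independent of the valuations, the result is $\alpha$ times the expected value, or payment, of $i$ in ALL. Now sum over $i$. ∎

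We add two remarks on incentives. First, if $\tilde{\mathcal M}$ is IC, then the true valuation is optimal for any fixed neighbour reports and any bids of the others. The Bayesian relaxation is needed only for invitations.

Second, if $\tilde{\mathcal M}$ is BIC and IR, the incentive to invite can be made strict. Multiply the retention probability by
$$\gamma_i(r_i')=\frac12+\frac{|r_i'|-\mathbb E|r_i|}{2n}\in(0,1).$$
This multiplies (4) by $\gamma_i(a)$. Hiding a neighbour then strictly hurts every buyer whose truthful expected utility is positive. Theorem 7 holds with $\alpha/2$ in place of $\alpha$.

**Limitation of ShadowMSN.** The system (1) has exponential size, and we do not give a polynomial-time way to sample from a solution. The constants in $\alpha$ are large, so the guarantee is asymptotic. The mechanism may leave items unsold. Finally, BIC refers to buyers who know only the distributions, their own profile and their first inviter.

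## 4 Combinatorial Auction with Single-minded Buyers

A *single-minded* buyer has a publicly known bundle and one private value. She obtains that value if she receives the whole bundle, and zero otherwise. Lehmann, O'Callaghan and Shoham (LOS) [17] rank bidders by value divided by the square root of bundle size, allocate greedily, and charge critical values. Their mechanism is IC, IR and RF, and is a $\sqrt m$-approximation. Theorems 6 and 7 give the following.

**Theorem 8.** *In the Bayesian model with single-minded buyers, ShadowMSN applied to LOS is BIC, IR and ND. Its expected welfare is at least $\alpha\,\mathbb E[\mathsf{OPT}(R)]/\sqrt m$.* ∎

We next show that every meta-mechanism must lose a nearly logarithmic factor in this scenario, even if it pays rewards. We use a standard calculation of information rent.

**Lemma 9.** *Let $z$ be exponentially distributed with mean 1, and let $\xi(z)\in[0,1]$.*

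*(a) For every $\tau\ge0$, we have $\mathbb E[z\xi(z)]\le\tau\,\mathbb E\xi(z)+\exp(-\tau)$.*

*(b) Suppose that a buyer has value $cz$, with $c>0$ fixed, and wins with probability $\xi(z)$. If truthful bidding is optimal and gives non-negative utility for every $z$, then her expected utility is at least $c\,\mathbb E\xi(z)$.*

*Proof.* Part (a) follows from $z\xi\le\tau\xi+\max(z-\tau,0)$. For (b), her truthful utility satisfies $u(z')\ge u(z)+c(z'-z)\xi(z)$ for all $z,z'$. So $u$ is convex with subgradient $c\xi$, and $u(z)\ge c\int_0^z\xi(t)\,dt$. The expectation of this integral is $\int_0^\infty\xi(t)\exp(-t)\,dt=\mathbb E\xi(z)$. ∎

**Theorem 10.** *For every integer $d\ge4$ there is an instance of the Bayesian model, with single-minded buyers on a tree and $d^d\le n\le2d^d$, such that:*

1. *for some IC, IR and RF classical mechanism, ALL has expected welfare and revenue at least $d/(6\ln d)$;*
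2. *every BIC, IR and ND network mechanism has expected welfare and revenue at most $20\ln d+2$.*

*The loss in both objectives is therefore $\Omega(\log n/(\log\log n)^3)$.*

*Proof.* Put $\tau=\ln d$, $q=1/(2\tau)\le1/2$ and $\mu=d(1-q)\ge2$. The buyers form a complete $d$-ary tree with levels $0,\dots,d$. The root is the seller's only neighbour. Independently, each internal buyer is *closed* with probability $q$ and has no neighbours. Otherwise she is *open*, and her neighbours are her $d$ children.

There is one item for each leaf, and leaf buyers have value zero. An internal buyer $i$ at level $k$ wants the items of all leaves below her. Her value is $c_iz_i$, where $c_i=\mu^{-k}$ and the $z_i$ are independent exponential variables with mean 1. Put $\omega_i=c_i\Pr[i\in R]$. In expectation, $\mu^k$ buyers join at level $k$. Hence $\sum_i\omega_i=d$, where sums over $i$ range over internal buyers.

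**The classical mechanism.** Offer each internal bidder $i$ her bundle at price $c_i$, provided that none of her descendants is a bidder. The offered bundles are disjoint, and the mechanism is IC, IR and RF. In ALL, the offers go to the closed buyers who join. Each accepts with probability $\exp(-1)>1/3$. The expected revenue is thus at least $qd/3=d/(6\ln d)$, and the welfare is no smaller.

**An arbitrary network mechanism.** Let $S\le d$ be its expected welfare. Let $\xi_i^{\rm c}$ and $\xi_i^{\rm o}$ be the probabilities that $i$ wins her bundle, given that she joins and is closed or open, respectively.

By Lemma 9(b), a closed buyer who joins has expected utility at least $c_i\xi_i^{\rm c}$. An open buyer can pretend to be closed, so the same bound holds for her. By ND, the buyers' total utility is at most the welfare. Therefore
$$\sum_i\omega_i\xi_i^{\rm c}\le S.$$
Put $\Gamma=(1-q)\sum_i\omega_i\xi_i^{\rm o}$. This is the expected sum of $c_i$ over open winners. Lemma 9(a) gives
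$$S\le\tau q\sum_i\omega_i\xi_i^{\rm c}+\tau\Gamma+d\exp(-\tau)\le\frac S2+\tau\Gamma+1.\tag{5}$$

It remains to show that $\Gamma\le10$. Propagation is a branching process with offspring mean $\mu$ and offspring variance $\nu=d^2q(1-q)\le\mu^2$. The size of its $t$-th generation has mean $\mu^t$ and variance
$$\nu\mu^{t-1}\frac{\mu^t-1}{\mu-1}\le2\mu^{2t}.$$
Let $N_i$ count the leaves below $i$ who join. Suppose that $i$ is at level $k$, joins and is open. Then $N_i$ is a sum of $d$ independent copies of generation $d-k-1$. Its mean is at least $\mu^{d-k}=c_i\mu^d$, and its variance is at most $2/d$ times its squared mean. Call $i$ *thin* if $N_i<c_i\mu^d/2$. By Chebyshev's inequality, this has conditional probability at most $8/d$. So thin buyers contribute at most $(8/d)\sum_i\omega_i=8$ to $\Gamma$.

Every other open winner has $c_i\le2\mu^{-d}N_i$. Winners have disjoint bundles, so the sum of their $N_i$ is at most the number of leaves who join. That number has mean $\mu^d$, so these winners contribute at most 2.

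Thus $\Gamma\le10$, and (5) gives $S\le20\ln d+2$. By IR, the expected revenue is at most $S$. Finally, $d=\Theta(\log n/\log\log n)$ and the loss is $\Omega(d/\ln^2 d)$. ∎

## 5 Combinatorial Auction with General Valuation Buyers

### 5.1 Classical Mechanisms: A Recap

The following mechanisms are IC, IR and RF. VCG with Clarke payments maximises welfare for all monotone valuations. The randomised mechanism of Dobzinski, Nisan and Schapira (DNS) [8] is an $O(\sqrt m)$-approximation for monotone valuations. The randomised mechanism of Assadi, Kesselheim and Singla (AKS) [2] is an $O((\log\log m)^3)$-approximation for subadditive valuations.

ShadowMSN does not need the non-sensitivity condition used for MetaMSN in [9], so Theorems 6 and 7 apply to all three.

**Theorem 11.** *In the Bayesian model, ShadowMSN turns VCG, DNS and AKS into BIC, IR and ND network mechanisms. Their expected welfare approximates $\mathbb E[\mathsf{OPT}(R)]$ within the following factors.*

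| Classical mechanism | Valuations | Factor |
|---|---|---|
| VCG | monotone | $O(\log^2 n)$ |
| DNS | monotone | $O(\sqrt m\,\log^2 n)$ |
| AKS | subadditive | $O((\log\log m)^3\log^2 n)$ |

### 5.2 QuotaMSN

We now obtain dominant strategies under an additional assumption on the network. Suppose that the seller knows a *quota* $k_i$ for each buyer, such as the length of her contact list, and that every possible neighbour set satisfies $|r_i|\le k_i$. Put
$$\delta=\min_i\Pr\big[|r_i|=k_i\big].$$
For an independent cascade with at most $\Delta$ contacts per buyer, each responding with probability at least $p$, we have $\delta\ge p^\Delta$. The seller needs no distributions beyond these quotas.

> **Algorithm 2: QuotaMSN**
>
> **Input:** the reports, a classical mechanism $\tilde{\mathcal M}$ and the quotas.
>
> 1. Compute $R$, using all reported edges.
> 2. Let $Q=\{i\in R:|r_i'|=k_i\}$.
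> 3. Run $\tilde{\mathcal M}$ on the bids of $Q$ and implement its outcome.

The set $Q$ is not an independent sample of $R$, because meeting a quota changes who else joins. Lemma 3 controls this dependence.

**Theorem 12.** *Let $\tilde{\mathcal M}$ be IC, IR and ND, and suppose that $|r_i|\le k_i$ for all possible profiles. Then the mechanism obtained by QuotaMSN is IC, IR and ND. If $\tilde{\mathcal M}$ is a $\rho$-approximation, then on a random network, for every fixed valuation profile,*
$$\mathbb E[\mathsf{SW}]\ge\frac{\alpha\delta}{\rho}\,\mathbb E[\mathsf{OPT}(R)].$$

*Proof.* **IR** and **ND** are inherited from $\tilde{\mathcal M}$.

For **IC**, a buyer with $|r_i|<k_i$ gets utility zero from every report. A buyer with $|r_i|=k_i$ gets zero if she hides a neighbour, and by IR this is no better than truthful reporting. If she hides nobody, then $Q$ does not depend on her bid, and IC of $\tilde{\mathcal M}$ applies.

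For the welfare, $\mathsf{OPT}$ is subadditive as a function of the bidder set, whatever the valuations are. Hence so is
$$F(Z)=\mathsf{OPT}\big(\{i:((j,i),a)\in Z\text{ for some }j\text{ and some }a\text{ with }|a|=k_i\}\big).$$
We have $F(h)=\mathsf{OPT}(Q)$ and $F(\tilde h)=\mathsf{OPT}(\tilde Q)$, where $\tilde Q=\{i\in R:|\tilde r_i|=k_i\}$. Given $R$, each of its members lies in $\tilde Q$ with probability at least $\delta$. Restricting an optimal allocation for $R$ to $\tilde Q$ shows that $\mathbb E F(\tilde h)\ge\delta\,\mathbb E[\mathsf{OPT}(R)]$. Lemma 3 and the approximation guarantee of $\tilde{\mathcal M}$ complete the proof. ∎

**Limitation of QuotaMSN.** The guarantee is weak when $\delta$ is small. For reward-free IC mechanisms, the factor $1/\delta$ is necessary up to logarithms, even when all distributions are known.

**Theorem 13.** *For every $n\ge2$ there is a single-item instance of the Bayesian model with $\delta=1/n$ and $\mathbb E[\mathsf{OPT}(R)]\ge n-1$, on which every IC, IR and RF mechanism has expected welfare at most $(1+\ln n)\ln n+2$.*

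*Proof.* Let $r_s=\{1\}$. Each buyer $t<n$ has quota 1. Her neighbour set is $\{t+1\}$ with probability $1/n$ and is empty otherwise. Buyer $n$ has quota 0. Buyer $t$ has value $n^{t-1}z_t$, where the $z_t$ are independent exponential variables with mean 1. She joins with probability $n^{-(t-1)}$. Giving the item to the last buyer who joins yields expected welfare at least $n(1-1/n)=n-1$.

Fix an IC, IR and RF mechanism. Let $\xi_t$ be the probability, over the values and the coins, that $t$ wins when the reported path ends at $t$. By Lemma 9(b), her expected utility in that situation is at least $n^{t-1}\xi_t$.

Now let the whole path be present. Buyer $t$ can make it end at herself, so by IC her expected utility is again at least $n^{t-1}\xi_t$. By RF it is at most $n^{t-1}\,\mathbb E[z_t\mathbf 1[t\text{ wins}]]$. There is only one item, so
$$\sum_t\xi_t\le\mathbb E\max_t z_t=\sum_{t=1}^n\frac1t\le1+\ln n.$$

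Finally, consider the random network. By Lemma 9(a) with $\tau=\ln n$, the event that the path ends at $t$ contributes at most $\xi_t\ln n+1/n$ to the expected value that buyer $t$ receives. The event that it continues beyond $t$ contributes at most $1/n$. Summing over $t$ proves the bound. ∎

On this instance, ShadowMSN applied to the second-price auction has expected welfare $\Omega(n/\log^2 n)$. Among IR and reward-free mechanisms, Bayesian incentives can therefore give $\Omega(n/\log^4 n)$ times the welfare of dominant strategies.

## 6 Conclusion

With independent neighbour sets and valuations, one meta-mechanism carries every truthful, individually rational, reward-free auction to the network under Bayesian incentives. It keeps a $\Theta(1/\log^2 n)$ share of the whole-network welfare and revenue, and a loss of $(\log n)^{1-o(1)}$ is necessary. Three questions remain open: the exact exponent of the logarithm, whether admissible shadow rules can be sampled in polynomial time, and whether rewards allow a polylogarithmic loss in dominant strategies on every random network.

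## References

[1] S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. FOCS, 2011.

[2] S. Assadi, T. Kesselheim and S. Singla. Improved truthful mechanisms for subadditive combinatorial auctions: Breaking the logarithmic barrier. SODA, 2021.

[3] X. Bei and Z. Huang. Bayesian incentive compatibility via fractional assignments. SODA, 2011.

[4] R. Bhattacharyya, P. Dave, P. Dey and S. Nath. Optimal referral auction design. AAMAS, 2024.

[5] K. C. Border. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 1991.

[6] Y. Cai, C. Daskalakis and S. M. Weinberg. Optimal multi-dimensional mechanism design: Reducing revenue to welfare maximization. FOCS, 2012.

[7] V. H. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[8] S. Dobzinski, N. Nisan and M. Schapira. Truthful randomized mechanisms for combinatorial auctions. STOC, 2006.

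[9] Y. Fang, M. Zhang, J. Liu and B. Khoussainov. Meta-mechanisms for combinatorial auctions over social networks. arXiv:2408.04555, 2024.

[10] Y. Fang, M. Zhang, J. Liu, B. Khoussainov and M. Xiao. Multi-unit auction over a social network. arXiv:2302.08924, 2023.

[11] Y. Guo, D. Hao, B. Li, M. Xiao and B. Khoussainov. Strategyproofness and monotone allocation of auction in social networks. arXiv:2507.14472, 2025.

[12] A. Gupta, V. Nagarajan and S. Singla. Adaptivity gaps for stochastic probing: Submodular and XOS functions. SODA, 2017.

[13] J. Hartline, R. Kleinberg and A. Malekian. Bayesian incentive compatibility via matchings. SODA, 2011.

[14] J. Hartline and B. Lucier. Bayesian algorithmic mechanism design. STOC, 2010.

[15] Y. Huang, D. Hao, Z. Fan, Y. Guo and B. Li. Approximate revenue maximization for diffusion auctions. arXiv:2507.14470, 2025.

[16] D. Kempe, J. Kleinberg and É. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.

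[17] D. Lehmann, L. I. O'Callaghan and Y. Shoham. Truth revelation in approximately efficient combinatorial auctions. *Journal of the ACM*, 2002.

[18] B. Li, D. Hao, D. Zhao and T. Zhou. Mechanism design in social networks. AAAI, 2017.

[19] J. Li, Y. Liu and Y. Zhang. Adaptivity gaps for stochastic probing with subadditive functions. FOCS, 2025.

[20] X. Li, M. Li, Y. Cao and D. Zhao. Combinatorial diffusion auction design. arXiv:2410.22765, 2024.

[21] A. Rubinstein and S. Singla. Secretary, prophet, and stochastic probing via big-decisions-first. arXiv:2604.00437, 2026.

[22] S. Takanashi, T. Kawasaki, T. Todo and M. Yokoo. Efficiency in truthful auctions via a social network. Preprint, 2019.

[23] X. Zhang, Z. Li, Y. Cao, Y. Huang and H. Wang. Probabilistic mechanism design in diffusion auctions. arXiv:2605.17221, 2026.

[24] Y. Zhang, S. Zheng and D. Zhao. Optimal diffusion auctions. arXiv:2302.02580, 2023.
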